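\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Safe}{\mathcal{S}_{\mathrm{FoM}}}

\title{A Short Safety Proof for Recurrent Tracking Functions via Exponential Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the layered safety guarantee of Liu and Mallada. The guarantee concerns a reduced-order Control Barrier Function (CBF) whose gradient is bounded on the safe set, and a Recurrent Tracking Function (RTF) for an exponentially decaying tracking error. If the common rate of the error and the RTF exceeds that of the CBF, the two functions combine into a recurrent CBF over its zero-superlevel set. That set is control $\tau$-recurrent, and trajectories starting in it are safe. We replace the RTF by the decaying exponential with the same initial value, which yields a time-varying barrier of the kind used by Molnar and Ames. All three conclusions then follow from one differential inequality, with no integral estimates and no sequence of return times. The argument also gives input-to-state safety, with the original constants, when the barrier hypotheses hold on the enlarged safe set.
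\end{abstract}

\section{Introduction}
Safety constraints on a complex system often involve only a few of its states. Layered control exploits this by designing a Control Barrier Function (CBF)~\cite{ames2019} for a reduced-order model (RoM) and letting the full-order model (FoM) track the resulting reference. One must then show that the tracking error does not use up the safety margin.

Molnar et al.~\cite[Theorem~3]{molnar2022} do so by subtracting a monotone Lyapunov function of the error from a multiple of the CBF; see~\cite{ames2026} for a recent categorical account. When only an exponential error bound is available, safety still follows, either by the comparison lemma~\cite[Remark~4]{molnar2022} or by subtracting a decaying exponential from the CBF~\cite[Theorem~3]{molnar2023}. These results do not address recurrent certificates.

Liu and Mallada~\cite[Theorems~3 and~4]{liu2026} replace the Lyapunov function by a \textbf{Recurrent Tracking Function (RTF)} $V$, which has to decrease only at some time in each horizon of length $\tau$. For a CBF $h$ with bounded gradient on the safe set, and sufficiently fast exponential tracking, they show that $h_V=\alpha_e h-V$ is a recurrent CBF whose zero-superlevel set $S_V$ is control $\tau$-recurrent and consists of safe initial conditions. The shortest complete proof we know is in~\cite[Appendix~D]{liu2026} and has three stages. It first bounds $h$ by evaluating a convolution integral. It then estimates the increment of $e^{\alpha t}h_V$ in a second calculation. Finally, as in~\cite[Theorem~2]{liu2025} and~\cite[Lemma~1]{siegelmann2026}, it constructs a sequence of return times and shows that they do not accumulate.

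In this paper, we obtain the whole result from the function
\[
b(t)=\alpha_e h(z(t))-e^{-\beta t}V_0,
\]
where $V_0$ is the initial value of $V$ and $\beta$ is its rate. Up to scaling, this is the time-varying barrier of Molnar and Ames~\cite[(38)--(39)]{molnar2023}, and the inequality $\dot b\ge-\alpha b$ is theirs. Our observation is that, with the amplitude $V_0$, the function $b$ equals $h_V$ at time zero, and \emph{the RTF inequality says exactly that $h_V\ge b$}. The recurrent barrier condition therefore needs no calculation of its own. The contributions are the following.
\begin{enumerate}
\item \textbf{One inequality:} Under the hypotheses of~\cite{liu2026}, both safety and the recurrent CBF condition on $S_V$ are read off from the monotonicity of $e^{\alpha t}b(t)$.
\item \textbf{One restart:} Recurrence of $S_V$ follows by restarting the trajectory once, at its last visit.
\item \textbf{Disturbances:} Shifting the exponential proves~\cite[Corollary~1]{liu2026}, under the domain hypotheses that~\cite[Appendix~D]{liu2026} attaches to it.
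\end{enumerate}
The proofs use only elementary calculus and invoke no result from the cited works.

\noindent\textbf{Organization.} Section~\ref{sec:prelims} fixes the model and the recurrence notions. Section~\ref{sec:main} states the guarantees, and Section~\ref{sec:case} tests their limits on a double integrator. Section~\ref{sec:conclusion} closes the discussion. The proofs are in the Appendix.

\section{Preliminaries and Problem Formulation}\label{sec:prelims}
The setting is that of~\cite{liu2026}, including the standing hypotheses made explicit in its Appendix~D.

\subsection{Layered Control System}
The FoM is $\dot x=F(x,u)$, with $x\in\X\subseteq\R^N$ and $u\in U$. The RoM is $\dot z=f(z,v)$, with $z\in\Z\subseteq\R^n$. A projection $\Pi:\X\to\Z$, a RoM feedback $k$, and a tracking controller $K$ determine the closed loop
\begin{equation}\label{eq:cl}
\dot x=F\bigl(x,K(x,k(\Pi(x)))\bigr).
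\end{equation}
Along a solution we write $z=\Pi(x)$ for the projected state, $\dot z_s=f(z,k(z))$ for the reference velocity, and
\[
q=\dot z-\dot z_s
\]
for the tracking error, which is also denoted $\dot e$ in~\cite{liu2026}. A subscript $0$ marks an initial value.

\begin{assumption}[Well-Posedness]\label{ass:wp}
From each initial state, \eqref{eq:cl} has a unique solution on $[0,\infty)$, along which $z$ is locally absolutely continuous. The pair $\Psi(x):=(z,q)$ is a continuous function of the state.
\end{assumption}

\subsection{Recurrent Sets and Barrier Functions}
Let $D\subseteq\Z\times\R^n$ be compact. A FoM trajectory \emph{starts in $D$} if $\Psi(x_0)\in D$, and its containment times are
\[
T_D:=\{t\in(0,\tau]:\Psi(x(t))\in D\}.
\]
The next two notions come from~\cite{liu2025,liu2026} and are written in the coordinates $(z,q)$.

\begin{definition}[Control $\tau$-Recurrent Set]
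The set $D$ is \textbf{control $\tau$-recurrent} if each $x_0\in\Psi^{-1}(D)$ admits an input under which $\Psi(x(\cdot))$ visits $D$ during every interval $(t,t+\tau]$, $t\ge0$.
\end{definition}

\begin{definition}[Recurrent Control Barrier Function]
A continuous $g:\Z\times\R^n\to\R$ is a \textbf{recurrent CBF (RCBF)} over $D$, with exponent $\sigma:\R\to\R_{>0}$, if each $x_0\in\Psi^{-1}(D)$ admits an input under which $g(t):=g(\Psi(x(t)))$ satisfies
\begin{equation}\label{eq:rcbf}
\max_{t\in T_D}e^{\sigma(g(t))t}g(t)\ge g(0).
\end{equation}
\end{definition}

For constant $\sigma$, it suffices to find one $t\in T_D$ with $e^{\sigma t}g(t)\ge g(0)$. Indeed, the maximum over the compact set $T_D\cup\{0\}$ is attained, and if it is attained at $0$, it is also attained at $t$.

\subsection{Problem Statement}
A continuously differentiable $h:\Z\to\R$ defines the safe set
\[
\Safe:=\{x\in\X:h(\Pi(x))\ge0\}.
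\]

\noindent\textbf{Problem.} From $h$ and a tracking certificate, construct an RCBF whose zero-superlevel set is control $\tau$-recurrent, such that solutions of~\eqref{eq:cl} starting in that set never leave $\Safe$.

\section{Layered Safety via Exponential Envelopes}\label{sec:main}
Fix a compact set $S\subseteq\Z\times\R^n$ whose projection onto the error coordinate contains a neighborhood of $0$.

\subsection{Ideal Tracking}
The two layers are linked by the following hypotheses, in which $\alpha$, $C_h$, $M$, and $\beta$ are positive constants.

\begin{assumption}[Safe Reference]\label{ass:ref}
Along solutions of~\eqref{eq:cl}, the reference obeys the CBF inequality $\nabla h(z)^\top\dot z_s\ge-\alpha h(z)$.
\end{assumption}

\begin{assumption}[Bounded Gradient]\label{ass:grad}
For every $x\in\Safe$, $\|\nabla h(\Pi(x))\|\le C_h$.
\end{assumption}

\begin{assumption}[Exponential Tracking]\label{ass:track}
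Solutions of~\eqref{eq:cl} starting in $S$ satisfy $\|q(t)\|\le Me^{-\beta t}\|q_0\|$ for all $t\ge0$.
\end{assumption}

\subsection{Recurrent Tracking Function}
We abbreviate $V(z(t),q(t))$ to $V(t)$, and likewise for other functions evaluated along a trajectory.

\begin{definition}[Recurrent Tracking Function~\cite{liu2026}]
A continuous $V:\Z\times\R^n\to\R_{\ge0}$ is an \textbf{RTF} over $S$, with rate $\beta$ and horizon $\tau>0$, if it has two properties.
\begin{enumerate}
\item \textbf{Linear bounds:} For some $a_1,a_2>0$,
\begin{equation}\label{eq:lin}
a_1\|q\|\le V(z,q)\le a_2\|q\|\quad\text{on }S.
\end{equation}
\item \textbf{Recurrent decrease:} Each solution of~\eqref{eq:cl} starting in $S$ has a time $t\in T_S$, called a \emph{witness}, at which
\begin{equation}\label{eq:wit}
V(t)\le e^{-\beta t}V_0.
\end{equation}
\end{enumerate}
\end{definition}

We call $e^{-\beta t}V_0$ the \emph{envelope}, although $V$ may exceed it between witnesses. Since $S$ contains a pair with $q\ne0$, we have $a_1\le a_2$.

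\subsection{Safety Assessment}
The following statement contains Theorems~3 and~4 of~\cite{liu2026}. The gain used there, $a_1^2(\beta-\alpha)/(a_2C_hM)$, satisfies~\eqref{eq:gain} because $a_1\le a_2$.

\begin{theorem}[Recurrent CBF and Safety]\label{thm:main}
Let Assumptions~\ref{ass:wp}--\ref{ass:track} hold with $\beta>\alpha$, and let $V$ be an RTF over $S$ with rate $\beta$ and horizon $\tau$. For a gain
\begin{equation}\label{eq:gain}
0<\alpha_e\le\frac{a_1(\beta-\alpha)}{C_hM},
\end{equation}
set $h_V:=\alpha_eh-V$ and $S_V:=\{(z,q)\in S:h_V(z,q)\ge0\}$. Then every solution of~\eqref{eq:cl} starting in $S_V$ has the following properties.
\begin{enumerate}
\item[(i)] At each witness $t$, $e^{\alpha t}h_V(t)\ge h_V(0)$ and $t\in T_{S_V}$. Thus $h_V$ is an RCBF over $S_V$ with exponent $\alpha$.
\item[(ii)] The pair $(z,q)$ visits $S_V$ during every interval $(t,t+\tau]$, $t\ge0$. Thus $S_V$ is control $\tau$-recurrent.
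\item[(iii)] $x(t)\in\Safe$ for all $t\ge0$.
\end{enumerate}
If, in addition, $\|\nabla h(z(t))\|\le C_h$ on $[0,\tau]$ for all solutions starting in $S$, then $h_V$ is an RCBF over all of $S$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Domains]
The RCBF inequality is proved in~\cite{liu2026} for initial pairs in $S_V$, as in~(i). Section~\ref{sec:case} shows that it can fail on $S\setminus S_V$ without a further hypothesis. One may also want a compact domain in the full state space. If, as in~\cite[Appendix~D]{liu2026}, solutions from a compact $\widehat S\subseteq\Psi^{-1}(S)$ have witnesses with $x(t)\in\widehat S$, the same proof gives the RCBF and recurrence properties on $\widehat S\cap\Psi^{-1}(S_V)$.
\end{remark}

\begin{remark}[Safe Reference]
For (i)--(iii), Assumption~\ref{ass:ref} may be imposed on $\Safe$ alone, provided the RoM feedback keeps $\{h\ge0\}$ invariant. This is the variant in~\cite[Appendix~D]{liu2026}. The proof applies the assumption at states not yet known to be safe only when $q\equiv0$. In that case $z$ is a RoM trajectory, and so it is safe.
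\end{remark}

\begin{remark}[Relation to Earlier Proofs]
Part~(iii), including the range~\eqref{eq:gain}, is essentially contained in~\cite[Remark~4]{molnar2022} and~\cite[Theorem~3]{molnar2023}. Working at a single witness, and justifying the gradient bound by a first exit time, both appear in~\cite[Appendix~D]{liu2026}. The saving here is that (i) comes from the same inequality as (iii), and that a standard last-visit argument replaces the sequence of returns in (ii).
\end{remark}

\subsection{Effect of Disturbances}
Now consider a disturbed trajectory on $[0,\infty)$, with $z$ locally absolutely continuous and $q=\dot z-\dot z_s$ almost everywhere. A fixed bound on the disturbance produces an offset $\mu>0$ in the tracking estimate,
\begin{equation}\label{eq:iss}
\|q(t)\|\le Me^{-\beta t}\|q_0\|+\mu,\qquad t\ge0.
\end{equation}
The case $\mu=0$ is the ideal one above. We keep the constants of~\cite{liu2026},
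\[
\iota:=\frac{a_2e^{\beta\tau}\mu}{M},\qquad
\gamma:=\frac{2\beta-\alpha}{\alpha}\,\iota,
\]
and call $t\in T_S$ a \emph{shifted witness} if
\begin{equation}\label{eq:swit}
e^{\beta t}\bigl(V(t)-\iota\bigr)\le V_0-\iota.
\end{equation}
With $h_{Vd}:=h_V+\gamma$, the enlarged sets are
\begin{align*}
S_d&:=\{z\in\Z:\alpha_eh(z)+\gamma\ge0\},\\
S_{Vd}&:=\{(z,q)\in S:h_{Vd}(z,q)\ge0\}.
\end{align*}

\begin{corollary}[Input-to-State Safety]\label{cor:iss}
Let $\beta>\alpha$, and let~\eqref{eq:lin} and~\eqref{eq:gain} hold. Suppose that $\|\nabla h\|\le C_h$ and $\nabla h^\top\dot z_s\ge-\alpha h$ on $S_d$. If a disturbed trajectory starts in $S_{Vd}$, has $h(z_0)\ge0$, and satisfies~\eqref{eq:iss}, then $z(t)\in S_d$ for all $t\ge0$, and
\[
e^{\alpha t}h_{Vd}(t)\ge h_{Vd}(0)
\]
at each shifted witness $t$.

Suppose also that $(z,q)$ is continuous, and that the trajectory, restarted at any visit to $S_{Vd}$, satisfies~\eqref{eq:iss} and has a shifted witness. Then it visits $S_{Vd}$ during every interval $(t,t+\tau]$, $t\ge0$.
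\end{corollary}

\begin{proof}
See Appendix~\ref{app:iss}.
\end{proof}

\section{Case Study}\label{sec:case}
A scalar double integrator shows that two restrictions in Theorem~\ref{thm:main} are needed. Take $\ddot z=u$ with $U=[-20,20]$, and the RoM $\dot z=v$ with $k(z)=-z$, so that $q=\dot z+z$. Let $u$ be $z-3q$, saturated to $U$. On $S=[-5,5]^2$ the saturation is inactive and
\[
\dot z=-z+q,\qquad \dot q=-2q.
\]
Hence $S$ is invariant, and solutions starting in it satisfy
\begin{equation}\label{eq:sol}
z(t)=e^{-t}(z_0+q_0)-e^{-2t}q_0.
\end{equation}
The function $V=|q|$ is an RTF for every $\tau>0$, with $\beta=2$ and $a_1=a_2=M=1$. Both barriers below have $\alpha=C_h=1$, so~\eqref{eq:gain} reads $0<\alpha_e\le1$.

\noindent\textbf{The gain.} Let $h(z)=z$ and $\alpha_e>1$. The pair $(1/\alpha_e,-1)$ lies in $S_V$, but~\eqref{eq:sol} is eventually negative. The bound~\eqref{eq:gain} therefore cannot be enlarged by any constant factor in general.

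\noindent\textbf{The domain.} Let $h(z)=1-e^{-z}$ and $\alpha_e=1$. Assumption~\ref{ass:ref} reduces to $1+z\le e^z$, and $|h'|\le1$ on the safe set $z\ge0$. Where $q<0$, every admissible input gives
\[
\dot h_V=(e^{-z}+1)\dot z+u\le(e^{-z}+1)(q-z)+20.
\]
At $(-4,-5)\in S\setminus S_V$, the right side equals $19-e^4<0$. It stays negative on a neighborhood of this pair, which no admissible trajectory from the pair leaves within a sufficiently small time $\tau$. For such $\tau$, $h_V(t)<h_V(0)<0$ on $(0,\tau]$. Thus~\eqref{eq:rcbf} fails for every input and every positive exponent, and $h_V$ is not an RCBF over all of $S$.

\section{Conclusion and Future Work}\label{sec:conclusion}
Under exponential tracking with $\beta>\alpha$ and a gradient bound on the safe set, the guarantees of Liu and Mallada follow from one time-varying barrier. It starts at $h_V$, lies below $\alpha_eh$ at all times, and lies below $h_V$ at each witness. The proof uses the linearity of the CBF inequality, and it would be of interest to identify the right envelope for nonlinear class-$\mathcal K$ rates.

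\appendix
Differential inequalities below hold almost everywhere, for locally absolutely continuous functions.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $b(t):=\alpha_eh(t)-e^{-\beta t}V_0$. Whenever $x(t)$ is safe or $q(t)=0$, Assumptions~\ref{ass:ref}--\ref{ass:track}, followed by~\eqref{eq:gain} and $a_1\|q_0\|\le V_0$, give
\begin{align*}
\alpha_e(\dot h+\alpha h)\ge\alpha_e\nabla h^\top q
&\ge-\alpha_eC_hMe^{-\beta t}\|q_0\|\\
&\ge-(\beta-\alpha)e^{-\beta t}V_0.
\end{align*}
This says $\dot b+\alpha b\ge0$. On any initial interval where it holds,
\begin{equation}\label{eq:key}
e^{\alpha t}b(t)\ge b(0)=h_V(0)\ge0.
\end{equation}
If $V_0=0$, then $q\equiv0$ by~\eqref{eq:lin} and Assumption~\ref{ass:track}. If $V_0>0$, then $h$ starts positive and has no first zero, since there~\eqref{eq:key} would hold while $b=-e^{-\beta t}V_0<0$. In both cases, \eqref{eq:key} holds for all $t\ge0$.

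(i) At a witness, \eqref{eq:wit} reads $h_V(t)\ge b(t)$. Now apply~\eqref{eq:key}.

(ii) Given $t\ge0$, let $s$ be the last time in $[0,t]$ at which $(z,q)$ lies in the closed set $S_V$. Part~(i), applied from $x(s)$, gives a visit in $(s,s+\tau]$. By the choice of $s$, this visit lies in $(t,t+\tau]$.

(iii) By~\eqref{eq:key}, $\alpha_eh(t)\ge b(t)\ge0$.

Under the additional gradient bound, $\dot b+\alpha b\ge0$ on $[0,\tau]$ for every solution starting in $S$. At a witness we again get $e^{\alpha t}h_V(t)\ge e^{\alpha t}b(t)\ge h_V(0)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:iss}}\label{app:iss}
\begin{proof}
Use the shifted envelope
\[
w(t):=e^{-\beta t}V_0+(1-e^{-\beta t})\iota,
\]
which is positive for $t>0$, and let $b:=\alpha_eh+\gamma-w$. By~\eqref{eq:gain} and $a_1\le a_2e^{\beta\tau}$, we have $\alpha_eC_h\mu\le(\beta-\alpha)\iota$. While $z\in S_d$, the bound~\eqref{eq:iss} and differentiation of $w$ give, respectively,
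\begin{align*}
\alpha_e(\dot h+\alpha h)&\ge-(\beta-\alpha)e^{-\beta t}V_0-(\beta-\alpha)\iota,\\
\dot w+\alpha w&\le-(\beta-\alpha)e^{-\beta t}V_0+\beta\iota.
\end{align*}
Subtracting, $\dot b+\alpha b\ge\alpha\gamma-(2\beta-\alpha)\iota=0$. Hence, as long as $z$ has remained in $S_d$,
\begin{equation}\label{eq:keyd}
e^{\alpha t}b(t)\ge b(0)=h_{Vd}(0)\ge0.
\end{equation}
The function $\alpha_eh+\gamma$ starts positive. At a first zero, \eqref{eq:keyd} would hold while $b=-w<0$. It therefore stays positive, so $z(t)\in S_d$ and~\eqref{eq:keyd} hold for all $t\ge0$. At a shifted witness, \eqref{eq:swit} reads $V\le w$, that is, $h_{Vd}\ge b$, and~\eqref{eq:keyd} gives the stated inequality.

We used $h(z_0)\ge0$ only to make $\alpha_eh+\gamma$ initially positive, and this positivity persists. Under the additional hypotheses, the argument thus applies from the last visit $s\in[0,t]$ to the closed set $S_{Vd}$. It gives a visit in $(s,s+\tau]$, which must lie in $(t,t+\tau]$.
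\end{proof}

\end{document}
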